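# Ranking All Treatment Saturations: Minimax Regret and Experimental Design on an Unobserved Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster of $n$ units admits $n+1$ treatment saturations. We determine how well an experiment on $C$ clusters can rank all of them, or find the best one, when spillovers pass through an unobserved network. For every network distribution, every $n$ and every $C$, we give the minimax regret over all designs and rules, up to universal constant factors. It depends on the network only through the degree distribution. If each outcome depends on $d\le n/2$ treatments, the whole menu is no harder to rank than about $\sqrt{d\log C}$ unrelated arms. If degrees have a power-law tail with index $\alpha$, the regret is of order $C^{-2\alpha/(4\alpha+1)}$. One design and one smoothed empirical success rule attain the optimal order on all networks at once, without any network information. Sequential experiments improve ranking by at most a constant factor, whereas observing the network can improve the rate polynomially.

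## 1 Introduction

A government that offers a programme to part of each village must decide how large that part should be. Saturation experiments inform the decision by randomizing the treated share across villages or other clusters. They usually try a few equally spaced shares, four in Baird, McIntosh and Özler (2011) and five in Crépon et al. (2013). The planner is not confined to these. A cluster of $n$ units admits $n+1$ saturations, and any of them may be the best, or the best that a later budget allows.

Han, Owusu and Shin (2026) formulate the ranking of saturations as a decision problem. For a fixed menu, they show that the empirical success (ES) ranking of efficient estimates is locally asymptotically minimax up to a factor of 1.42. Their finite-sample bounds hold whatever network carries the spillovers, but treat the saturations as unrelated arms. On the full menu, these bounds require $C\ge n+1$ clusters and give a regret per pair of order $\sqrt{n/C}$. We ask what can be achieved on the full menu, which design achieves it, and how much is lost by not seeing the network.

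The answer is a formula in the degree distribution. Let $D$ be the number of treatments on which the outcome of a randomly chosen unit may depend. The minimax ranking regret per pair is, up to universal constants,

$$
\min_{m\ge1}\left\{\sqrt{\frac mC}+\mathbb E\Big[e^{-m^2(1/D-1/n)}\,\mathbf 1\{D>m\}\Big]\right\}.
$$

We assume no exposure mapping, smoothness or bound on the order of interactions. When $D=n$, the formula is of order $\min\{1,\sqrt{n/C}\}$. On sparse networks it is far smaller and does not grow with cluster size.

Our first result is a procedure that attains this order. It draws saturations from the discrete arcsine law and ranks them by a polynomial smoother of the cluster means. Smoothing is justified by the randomization itself: a unit may respond erratically to its neighbours, but its average response to a random assignment varies slowly with the saturation. The procedure does not need to know the degree distribution.

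Our main result is that no experiment can do better by more than a constant factor. The lower bound holds for each network distribution separately, so clustering, community structure and overlap between neighbourhoods do not affect the order of the regret. It covers planners who know that distribution, observe every unit's outcome, and assign each cluster after seeing all earlier ones. We also solve the problem of choosing the best saturation. With sequential assignment it has the same order of regret as ranking. With a single wave, $m/C$ in the formula becomes $m\log(em)/C$.

These results bear on design. Balanced allocation is of optimal order for ranking, but it can lose a power of $C$ when the aim is the best saturation. Network data can gain a power of $C$. On scale-free networks with tail index 2, the minimax ranking regret is of order $C^{-4/9}$ without such data and $C^{-1/2}$ with them.

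We follow the regret approach of Manski (2004), and take the welfare criterion and the ranking loss from Han, Owusu and Shin (2026). Hudgens and Halloran (2008) define the estimands of saturation experiments, and Baird et al. (2018) optimize power for specified effects. Viviano and Rudder (2026) learn an optimal saturation under unknown interference from a few large, comparable clusters, with smoothness and concavity-type conditions on welfare. Our clusters are heterogeneous, and we derive the smoothness. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theory for a given causal contrast under a specified network or exposure mapping.

It is known that welfare is a polynomial in the saturation, with degree at most the interaction order. Cortez, Eichhorn and Yu (2022) use this fact to extrapolate without network data. Loomba and Eckles (2026) also use it, and name experimental design for an entire policy curve as an open direction. With unrestricted responses to $d$ treatments the polynomial has degree $d$, whereas we show that the statistically relevant degree is near $\sqrt d$. The analogous reduction for the single function $x^d$ is due to Newman and Rivlin (1976), and arcsine designs are classical in polynomial regression (Kiefer and Studden, 1976). To our knowledge, the minimax regret over all saturations has not previously been characterized in terms of the network.

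The Appendix contains the proofs.

## 2 Setting

### 2.1 Networks, saturation policies and welfare

Each cluster has $n\ge2$ units. Its network is a list $G=(N_1,\dots,N_n)$ with $j\in N_j\subseteq\{1,\dots,n\}$. The set $N_j$ contains the units whose treatment may affect $j$, directly or indirectly, and $d_j=|N_j|$ is the degree of $j$. The type of a cluster consists of $G$ and the potential outcomes $Y_j(\mathbf z)$, $\mathbf z\in\{0,1\}^n$. Let $\nu$ be the distribution of $G$.

**Assumption 2.1.** *(i) $Y_j(\mathbf z)$ lies in $[0,1]$ and depends on $\mathbf z$ only through $(z_k)_{k\in N_j}$. (ii) $\nu$ is invariant to relabelling the units.*

Part (ii) expresses that the network is unobserved: a unit's label reveals nothing about its position. Any network distribution, including a single fixed graph, satisfies it after a random relabelling. Only the lower bounds use it. Taking every $N_j$ to be the whole cluster allows arbitrary within-cluster interference.

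Let $\mathcal P(\nu)$ be the set of type distributions that satisfy (i) and have network marginal $\nu$. Let $D$ be the degree of a uniformly chosen unit under $\nu$.

We index the saturation $s/n$ by the treated count $s\in\{0,\dots,n\}$. Write $\mathbb E_s$ for expectation when $\mathbf Z$ is uniform among vectors with $s$ ones and independent of the type. Welfare is

$$
U(s)=\mathbb E_s\Big[\frac1n\sum_{j=1}^nY_j(\mathbf Z)\Big].
$$

### 2.2 Experiments and the sampling model

**Assumption 2.2.** *The types of the $C$ sampled clusters are independent draws from some $P\in\mathcal P(\nu)$. Cluster $i$ receives a treatment vector $\mathbf Z_i$, and the planner observes its $n$ outcomes. The vector $\mathbf Z_i$ is a function of the data from clusters $1,\dots,i-1$ and of a random seed that is independent of the types.*

We call any such design *sequential*. A design is *one-wave* if the $\mathbf Z_i$ depend on the seed alone. Let $S_i$ be the number treated in cluster $i$, and let $\bar Y_i$ be its mean outcome.

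### 2.3 Ranking rules and the losses

A rule maps the data and the seed to a strict order on $\{0,\dots,n\}$. Let $\hat s$ be its top element. We consider two losses:

$$
L_{\rm rank}=\binom{n+1}{2}^{-1}\sum_{s<t}|U(s)-U(t)|\,\mathbf 1\{s,t\text{ are misordered}\},\qquad
L_{\rm top}=\max_sU(s)-U(\hat s).
$$

The first is the welfare-weighted Kendall loss divided by the number of pairs. Let $\mathcal R^{\rm seq}_{\rm rank}(\nu)$ be the infimum of $\sup_{P\in\mathcal P(\nu)}\mathbb E_PL_{\rm rank}$ over sequential designs and rules, which may depend on $\nu$. Define $\mathcal R^{\rm one}_{\rm rank}$, $\mathcal R^{\rm seq}_{\rm top}$ and $\mathcal R^{\rm one}_{\rm top}$ in the same way.

For a function on $\{0,\dots,r\}$, $\|\cdot\|_q$ is the $L_q$ norm under the uniform probability distribution. If we rank by an estimate $\hat U$, the gap of a misordered pair is at most the sum of its two estimation errors. Hence

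$$
L_{\rm rank}\le2\|\hat U-U\|_1,\qquad L_{\rm top}\le2\|\hat U-U\|_\infty. \tag{1}
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive numerical constants that do not depend on $n$, $C$, $\nu$ or $P$.

## 3 Finite-sample regret bounds

For integers $m\ge1$, put

$$
\Lambda(m)=\mathbb E\big[e^{-m^2(1/D-1/n)}\mathbf 1\{D>m\}\big],\qquad
\psi_1(m)=\sqrt{\frac mC},\qquad \psi_\infty(m)=\sqrt{\frac{m\log(em)}C}.
$$

For $q\in\{1,\infty\}$, define

$$
\rho_q=\min_{m\ge1}\{\psi_q(m)+\Lambda(m)\},\qquad K_q=\min\{m\ge1:\Lambda(m)\le\psi_q(m)\}.
$$

The function $\Lambda$ is nonincreasing, $\psi_q$ is increasing, and $\psi_q(2m)\le2\psi_q(m)$. Considering $m\ge K_q$ and $m<K_q$ separately gives

$$
\tfrac12\psi_q(K_q)\le\rho_q\le2\psi_q(K_q). \tag{2}
$$

Thus $\rho_1\asymp\sqrt{K_1/C}$, and $K_1$ acts as the effective number of arms.

The *arcsine design* draws the $S_i$ independently from

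$$
\omega_n(s)=4^{-n}\binom{2s}{s}\binom{2n-2s}{n-s}
$$

and treats $S_i$ units at random. Equivalently, each cluster draws a probability from $\mathrm{Beta}(1/2,1/2)$ and treats its units independently with that probability.

To define the smoother, let $g_0,\dots,g_n$ be the Gram polynomials, which are orthonormal under the uniform distribution on $\{0,\dots,n\}$. With $w_a(k)=\min\{1,(2-|k|/a)_+\}$, set

$$
\mu_j=\frac1{2j+1}\sum_{|k|\le j}\{2w_{2m}(k)-w_{4m}(k)\},\qquad
V_m(s,t)=\frac1{n+1}\sum_{j=0}^n\mu_jg_j(s)g_j(t),
$$

and write $V_mf(s)=\sum_tV_m(s,t)f(t)$. We have $\mu_j=1$ for $j\le2m$. Since $\sum_kw_a(k)=3a$, we also have $\mu_j=0$ for $j\ge8m$.

**Lemma 3.1 (Smoothness of welfare).** *For every $m\ge1$:*

*(i) $\sum_t|V_m(s,t)|\le9$ and $|V_m(s,t)|\lesssim m\,\omega_n(t)$ for all $s$ and $t$.*

*(ii) $\|V_mU-U\|_\infty\le13\Lambda(m)$ for every $P\in\mathcal P(\nu)$.*

Under the arcsine design, an unbiased estimator of $V_mU$ is

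$$
\hat U_m(s)=\frac1C\sum_{i=1}^C\frac{V_m(s,S_i)}{\omega_n(S_i)}\,\bar Y_i.
$$

We choose $m$ by the method of Goldenshluger and Lepski (2011). Let $\mathcal G_q=\{1,2,4,\dots\}$, stopped at the first $m$ with $\psi_q(m)\ge1$. For a constant $A$, let $\hat m_q$ minimize $B_q(m)+A\psi_q(m)$ over $\mathcal G_q$, where

$$
B_q(m)=\max_{m'\in\mathcal G_q,\ m'\ge m}\big\{\|\hat U_m-\hat U_{m'}\|_q-A\psi_q(m')\big\}_+.
$$

The *smoothed ES ranking* orders the saturations by $\hat U_{\hat m_q}$.

**Theorem 3.1 (Regret without network information).** *There is a universal constant $A$ such that, under the arcsine design, for every $\nu$, every $P\in\mathcal P(\nu)$ and $q\in\{1,\infty\}$,*

$$
\mathbb E_P\|\hat U_{\hat m_q}-U\|_q\lesssim\rho_q.
$$

*Hence smoothed ES has $\mathbb E_PL_{\rm rank}\lesssim\rho_1$ with $q=1$, and $\mathbb E_PL_{\rm top}\lesssim\rho_\infty$ with $q=\infty$.*

With $q=\infty$, the bound also covers the regret of the highest-ranked saturation in any feasible subset, even one chosen after the data are seen.

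The constants in this theorem are large. A planner who can bound $\Lambda$ and needs only the ranking has a simpler option with small constants.

**Proposition 3.1.** *Draw the $S_i$ independently and uniformly, and treat $S_i$ units at random. Rank by $\sum_{1\le j\le\min(2m,n)}\hat c_jg_j$, where $\hat c_j=C^{-1}\sum_ig_j(S_i)(\bar Y_i-\tfrac12)$. Then $\mathbb E_PL_{\rm rank}\le\sqrt{2m/C}+\Lambda(m)$ for every $P\in\mathcal P(\nu)$.*

## 4 Minimax optimality and the allocation of clusters

### 4.1 The minimax regret

Lemma 3.1 has a converse. Every network supports all welfare curves of degree about $m$ and amplitude about $\Lambda(6m)$. Moreover, these curves can be generated so that a whole cluster carries no more information than one noisy observation.

**Lemma 4.1 (Hard outcome models on any network).** *There is a universal $c_0>0$ with the following property. Let $m\ge1$ and $0<\varepsilon\le c_0\Lambda(6m)$. Let $b_1,\dots,b_m$ be polynomials of degree at most $2m$ with $\sum_l|b_l|\le1$ on $\{0,\dots,n\}$. Then there are distributions $P_\sigma\in\mathcal P(\nu)$, $\sigma\in[-1,1]^m$, and functions $\Gamma_l\ge0$ such that:*

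*(i) Welfare under $P_\sigma$ is $\frac12+\varepsilon\sum_l\sigma_lb_l$.*

*(ii) If $\sigma$ and $\sigma'$ differ only in coordinate $l$, then under any assignment with $s$ treated units, the Kullback–Leibler divergence between the two laws of a cluster's outcome vector is at most $\Gamma_l(s)$.*

*(iii) $\max_s\sum_l\Gamma_l(s)\lesssim\varepsilon^2$ and $\|\Gamma_l\|_1\lesssim\varepsilon^2\|b_l\|_2^2$.*

The difficulty lies in (ii) and (iii). A small, rapid oscillation in welfare requires much larger oscillations in individual responses, and correlations between units with common neighbours could reveal them. We add cluster shocks under which the likelihood ratio is a series in the responses with coefficients bounded by one. We then scale the responses so that the terms of order two and higher are no larger than the welfare signal. This controls the correlations without any condition on how neighbourhoods overlap.

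**Theorem 4.1 (Minimax regret).** *Let Assumptions 2.1 and 2.2 hold. For every $n\ge2$, $C\ge1$ and $\nu$:*

*(i) (Ranking.) $\mathcal R^{\rm seq}_{\rm rank}(\nu)\asymp\mathcal R^{\rm one}_{\rm rank}(\nu)\asymp\rho_1$.*

*(ii) (Best saturation, sequential.) $\mathcal R^{\rm seq}_{\rm top}(\nu)\asymp\rho_1$.*

*(iii) (Best saturation, one wave.) $\mathcal R^{\rm one}_{\rm top}(\nu)\asymp\rho_\infty$.*

*The arcsine design with smoothed ES attains the orders in (i) and (iii) for all $\nu$ simultaneously.*

Thus networks with the same degree distribution are equally hard up to a universal factor, whether they are lattices, unions of cliques or expanders. For ranking, sequential assignment, unit-level outcomes and knowledge of $\nu$ are together worth at most a constant factor. Asking only for the best saturation does not lower the order of the regret. The procedure that attains (ii), unlike those for (i) and (iii), uses the value of $K_1$.

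### 4.2 Allocating clusters

Call a one-wave design *balanced* if it assigns $C/(n+1)$ clusters to each saturation in expectation. Proposition 3.1 shows that balance is of optimal order for ranking, in line with the fixed-menu recommendation of Han, Owusu and Shin (2026). It can fail for choosing the best saturation.

**Proposition 4.1.** *For every balanced design, every rule and every integer $1\le m\le\sqrt n$,*

$$
\sup_{P\in\mathcal P(\nu)}\mathbb E_PL_{\rm top}\gtrsim\min\{m/\sqrt C,\ \Lambda(6m)\}.
$$

The term $m/\sqrt C$ should be compared with $\sqrt{m\log(em)/C}$ under the arcsine design. Welfare can change fastest near zero and full saturation, and the arcsine design puts more clusters there.

### 4.3 The value of network data

**Proposition 4.2.** *Suppose that the planner also observes the network of each sampled cluster. Under the arcsine design there is a rule such that, for every $\nu$ and $P\in\mathcal P(\nu)$,*

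$$
\mathbb E_PL_{\rm rank}\lesssim\Big(\frac1C\,\mathbb E\sqrt{\frac{nD}{n-D+1}}\Big)^{1/2}\le\sqrt{\frac{\mathbb ED}{C}}.
$$

*Every design and rule has maximum ranking regret $\gtrsim C^{-1/2}$.*

With network data, a bounded mean degree therefore gives the rate $C^{-1/2}$ on the full menu.

## 5 Regular and scale-free networks

**Corollary 5.1.** *(i) If $D=n$, then $K_1=\min\{n,C\}$. If $D=d<n$ and $b=nd/(n-d)$, then*

$$
K_1\asymp\min\Big\{C,\ d,\ \sqrt{b\log(e+C/\sqrt b)}\Big\}.
$$

*In particular, if $d\le n/2$ and $d\le C\le e^d$, the minimax ranking regret is of order $\{d\log(eC)\}^{1/4}C^{-1/2}$.*

*(ii) Let $\alpha,\underline c,\bar c>0$. Suppose that $\mathbb P(D>t)\le\bar ct^{-\alpha}$ for all $t>0$, and that $\mathbb P(D>t)\ge\underline ct^{-\alpha}$ for $1\le t\le C^{2/(4\alpha+1)}$. Then the minimax regret has the orders in Table 1, with constants depending only on $\alpha$, $\underline c$ and $\bar c$.*

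**Table 1.** Minimax regret with degree tail index $\alpha$

| Experiment | Ranking | Best saturation |
|---|---|---|
| Sequential | $C^{-2\alpha/(4\alpha+1)}$ | $C^{-2\alpha/(4\alpha+1)}$ |
| One wave | $C^{-2\alpha/(4\alpha+1)}$ | $\{C/\log(eC)\}^{-2\alpha/(4\alpha+1)}$ |
| One wave, balanced | $C^{-2\alpha/(4\alpha+1)}$ | at least $C^{-\alpha/(2\alpha+1)}$ |
| Network observed, $\alpha>1$ | $C^{-1/2}$ | not studied |

The first two rows are the rates of nonparametric regression with $2\alpha$ derivatives. A smoothness assumption on the welfare curve can thus be read as an assumption on how rare highly connected units are.

## 6 Conclusion

When the network is unobserved, its degree distribution determines how hard it is to rank all saturations and to find the best one. An arcsine design with a smoothed ES rule ranks at the optimal order without knowing that distribution. Our characterization holds up to universal constants, which we have not optimized, and assumes a common cluster size and no spillovers between clusters. Exact constants remain open, as does the general minimax regret when the network is observed.

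## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Baird, S., J. A. Bohren, C. McIntosh and B. Özler (2018). Optimal design of experiments in the presence of interference. *Review of Economics and Statistics* 100, 844–860.

Baird, S., C. McIntosh and B. Özler (2011). Cash or condition? Evidence from a cash transfer experiment. *Quarterly Journal of Economics* 126, 1709–1753.

Cortez, M., M. Eichhorn and C. L. Yu (2022). Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.

Crépon, B., E. Duflo, M. Gurgand, R. Rathelot and P. Zamora (2013). Do labor market policies have displacement effects? *Quarterly Journal of Economics* 128, 531–580.

Diaconis, P., K. Khare and L. Saloff-Coste (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science* 23, 151–178.

Even-Dar, E., S. Mannor and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7, 1079–1105.

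Goldenshluger, A. and O. Lepski (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics* 39, 1608–1632.

Hall, B. C. (2015). *Lie Groups, Lie Algebras, and Representations*, 2nd ed. Springer.

Han, S., J. Owusu and Y. Shin (2026). Ranking treatment saturations: regret bounds and experimental design. arXiv:2606.18590.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Hudgens, M. G. and M. E. Halloran (2008). Toward causal inference with interference. *Journal of the American Statistical Association* 103, 832–842.

Kandiros, V., C. Harshaw and F. Sävje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and E. M. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

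Kiefer, J. and W. J. Studden (1976). Optimal designs for large degree polynomial regression. *Annals of Statistics* 4, 1113–1123.

Koornwinder, T. H. (1981). Clebsch–Gordan coefficients for SU(2) and Hahn polynomials. *Nieuw Archief voor Wiskunde* 29, 140–155.

Loomba, S. and D. Eckles (2026). Off-policy causal estimation in networks. arXiv:2609.02756.

Madore, J. (1992). The fuzzy sphere. *Classical and Quantum Gravity* 9, 69–87.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica* 72, 1221–1246.

Newman, D. J. and T. J. Rivlin (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae* 14, 451–455.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vatutin, V. A. and V. G. Mikhailov (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications* 27, 734–743.

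Viviano, D. and J. Rudder (2026). Policy design in experiments with unknown interference. arXiv:2011.08174, October 2026 version.

# Appendix

Appendix A proves the results in the order of the text. It uses the notation and the three lemmas of Appendix B, which does not depend on Appendix A and can be read first. For the inequalities of Pinsker and Fano and the methods of Le Cam and Assouad, see Tsybakov (2009).

## A Proofs

The bounds $\frac12(k+1)^{-1/2}\le4^{-k}\binom{2k}k\le(k+1)^{-1/2}$ give

$$
\tfrac14\le\omega_n(s)\sqrt{(s+1)(n-s+1)}\le1,\qquad \omega_n(s)\ge\frac1{3(n+1)}. \tag{A.1}
$$

**Proof of Lemma 3.1.** (i) Let $\phi(t)=\sum_k\{2w_{2m}(k)-w_{4m}(k)\}e^{ikt}$. We have $w_a(k)=2(1-|k|/(2a))_+-(1-|k|/a)_+$, and Fejér kernels are nonnegative with mean one. Hence $(2\pi)^{-1}\int_{-\pi}^\pi|\phi|\le9$.

Take $r=n$ in Appendix B. With $du$ the uniform probability on the sphere, define

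$$
\mathcal TB=\int\frac1{2\pi}\int_{-\pi}^{\pi}\phi(t)\,e^{itJ_u}Be^{-itJ_u}\,dt\,du.
$$

This map preserves each $\mathcal M_j$ and commutes with conjugation by $SU(2)$. By Schur's lemma it is a scalar on $\mathcal M_j$, and taking its trace there shows that the scalar is $\mu_j$. Therefore $\mathcal T\operatorname{diag}(f)=\operatorname{diag}(V_mf)$.

Conjugation preserves the operator norm, so $\|V_mf\|_\infty\le9\|f\|_\infty$, which is the first claim. The second follows from (A.1) and Lemma B.1(iii), applied to the polynomial $V_m(s,\cdot)$ of degree at most $8m$.

(ii) Fix a type and a unit $j$ of degree $d$, and let $f(s)=\mathbb E_sY_j(\mathbf Z)-\frac12$, with the expectation over $\mathbf Z$ only. Since $U-\frac12$ is an average of such functions, it suffices to show that

$$
\|V_mf-f\|_\infty\le13\,e^{-m^2(1/d-1/n)}\mathbf 1\{d>m\}.
$$

A product of $k$ distinct coordinates of $\mathbf Z$ has mean $\binom sk/\binom nk$, so $f$ is a polynomial of degree at most $d$. If $d\le m$, then $V_mf=f$. If $d=n$, part (i) gives $\|V_mf-f\|_\infty\le5$.

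In the remaining case put $b=nd/(n-d)$. For fixed $s$ and $u$, the function

$$
F(t)=\langle v_s,e^{itJ_u}\operatorname{diag}(f)e^{-itJ_u}v_s\rangle
$$

is a real trigonometric polynomial with $F(0)=f(s)$. By Lemma B.2, $|F|\le\frac12e^{bx^2}$ on the strip $|\operatorname{Im}t|\le x$.

We use the following theorem of Achieser (1956). If a $2\pi$-periodic function is real on the real line, and is analytic and bounded by one on $|\operatorname{Im}t|<x$, then it lies within $(8/\pi)e^{-Nx}$ of a trigonometric polynomial of degree less than $N$.

Taking $N=2m$ and $x=m/b$ puts $F$ within $(4/\pi)e^{-m^2/b}$ of such a polynomial. The functional $F\mapsto(2\pi)^{-1}\int\phi F-F(0)$ annihilates that polynomial and has norm at most 10. Its average over $u$ is $V_mf(s)-f(s)$, and $40/\pi<13$. $\square$

**Proof of Theorem 3.1.** *Step 1: cells.* Let $a_s=\sqrt{(s+1)(n-s)}$ and $x(s)=\sum_{t<s}1/a_t$. By convexity,

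$$
x(n)\le\int_0^{n+1}\{y(n+1-y)\}^{-1/2}dy=\pi.
$$

Call the level sets of $\lfloor32m\,x(s)\rfloor$ *cells*. There are at most $102m$ of them, and each is an interval. By construction and Lemma B.1(i), every cell $I$ and every polynomial $p$ of degree at most $8m$ satisfy

$$
\sum_{s:\ s,s+1\in I}\frac1{a_s}\le\frac1{32m},\qquad |p(s+1)-p(s)|\le\frac{16m}{a_s}\|p\|_\infty. \tag{A.2}
$$

Thus $\|p\|_\infty$ is at most twice the maximum of $|p|$ over the left endpoints of the cells.

*Step 2: noise.* Let $\xi_m=\hat U_m-V_mU$. We show that, for a large enough universal $A$,

$$
\mathbb E\{\|\xi_m\|_q-A\psi_q(m)\}_+\lesssim(mC)^{-1/2},\qquad m\in\mathcal G_q. \tag{A.3}
$$

By Lemma 3.1(i), each term $V_m(s,S_i)\bar Y_i/\omega_n(S_i)$ has absolute value $\lesssim m$ and second moment $\lesssim m$.

For $q=1$, this gives $\mathbb E\|\xi_m\|_1\lesssim\psi_1(m)$. By symmetry of $V_m$ and (A.1), each term has $L_1$ norm at most 27 as a function of $s$. The Efron–Stein inequality then gives $\operatorname{Var}\|\xi_m\|_1\lesssim1/C$. Apply $\mathbb E(X-\mathbb EX-t)_+\le\operatorname{Var}(X)/(4t)$ with $t=\psi_1(m)$ to obtain (A.3).

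For $q=\infty$, note that $\psi_\infty\le2$ on $\mathcal G_\infty$. Bernstein's tail inequality, Step 1 and a union bound give a universal $c$ such that

$$
\mathbb P\{\|\xi_m\|_\infty>cy\,\psi_\infty(m)\}\le204m\,(em)^{-y},\qquad y\ge1.
$$

Integrating over $y\ge3$ gives (A.3).

*Step 3: selection.* Drop the subscript $q$ and fix $m\in\mathcal G$. By the definitions of $B$ and $\hat m$,

$$
\|\hat U_{\hat m}-\hat U_m\|\le B(m\wedge\hat m)+A\psi(m\vee\hat m)\le2\{B(m)+A\psi(m)\}.
$$

By Lemma 3.1(ii),

$$
B(m)\le26\Lambda(m)+\|\xi_m\|+\sum_{m'\in\mathcal G}\{\|\xi_{m'}\|-A\psi(m')\}_+.
$$

The grid is geometric, so (A.3) yields $\mathbb E\|\hat U_{\hat m}-U\|\lesssim\psi(m)+\Lambda(m)$. Take for $m$ the smallest power of two that is at least $K_q$. It belongs to the grid because $\Lambda\le1$. Now use (2) and (1). $\square$

**Proof of Proposition 3.1.** For $j\ge1$, $\hat c_j$ is unbiased for the $j$-th Gram coefficient of $U$ and has variance at most $1/(4C)$. The expected $L_2$ norm of the noise is therefore at most $\frac12\sqrt{2m/C}$.

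The centred curve of a unit of degree $d$ is $H_n\cdots H_{d+1}\theta$ for some $\theta:\{0,\dots,d\}\to[-\frac12,\frac12]$. It has no Gram coefficients of index above $d$. By Lemma B.3(i), a coefficient of $\theta$ with index $2m<j\le d$ is multiplied in absolute value by at most

$$
\exp\Big\{-\frac{j(j+1)}2\Big(\frac1{d+1}-\frac1{n+1}\Big)\Big\}\le e^{-m^2(1/d-1/n)},
$$

where we used $n\ge d\ge3$. Averaging over units, the omitted part of $U$ has $L_2$ norm at most $\frac12\Lambda(m)$. The constant term does not affect the ranking, so (1) gives the result. $\square$

**Proof of Lemma 4.1.** *Step 1: construction.* Since $\Lambda(6m)>0$, we have $n>6m$. Put

$$
\eta_d=e^{-16m^2(1/d-1/n)}\mathbf 1\{d>4m\},\qquad\lambda=\mathbb E\eta_D^2\ge\Lambda(6m),\qquad\kappa=6\varepsilon/\lambda,
$$

and take $c_0\le1/24$, so that $\kappa\le1/4$. Let $k_j$ be the number treated in $N_j\setminus\{j\}$. Using Lemma B.3(ii) with $M=2m$, define

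$$
\theta_{jl}=\kappa\,\eta_{d_j}^2\,b_l^{[d_j]}(k_j),\qquad\theta_j=\sum_l\sigma_l\theta_{jl},
$$

with $\theta_{jl}=0$ if $d_j\le4m$. Applying that lemma to $\sum_l\pm b_l$ for all choices of signs gives

$$
\sum_l|\theta_{jl}|\le2\kappa\eta_{d_j}\le\tfrac12,\qquad\sum_l|b_l^{[n]}|\le2. \tag{A.4}
$$

Draw $G$ from $\nu$. Independently, draw independent uniform variables $\zeta_0,\zeta_1,u_1,\dots,u_n$ on $[0,1]$, and set

$$
Y_j(\mathbf z)=\mathbf 1\{u_j\le\zeta_{z_j}+\theta_j\,\zeta_{z_j}(1-\zeta_{z_j})\}.
$$

This defines $P_\sigma\in\mathcal P(\nu)$. Given $Z_j=x$, exactly $s-x$ of the other $n-1$ units are treated at random, so

$$
\mathbb E_s[\theta_{jl}\mid G,Z_j=x]=\kappa\eta_{d_j}^2\,b_l^{[n]}(s-x). \tag{A.5}
$$

Since $\mathbb E\zeta_x(1-\zeta_x)=1/6$ and $H_nb_l^{[n]}=b_l$, part (i) follows.

*Step 2: one treatment group.* Consider $N\ge1$ units with a common uniform shock $\zeta$ and fixed $\theta\in[-\frac12,\frac12]^N$. Let $\Psi(\theta)$ be $N+1$ times the probability that exactly $t$ of their outcomes equal one. It is symmetric and affine in each coordinate, so

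$$
\Psi(\theta)=\sum_{r=0}^N\ell_r\,\bar e_r(\theta).
$$

Here $\bar e_r$ is the average of the products of $r$ distinct coordinates, and $\ell_r$ depends only on $(r,N,t)$.

To identify $\ell_r$, set all coordinates equal to $\vartheta$. The success probability $y=\zeta+\vartheta\zeta(1-\zeta)$ then has density

$$
\{1-2(2y-1)\vartheta+\vartheta^2\}^{-1/2}=\sum_{r\ge0}\mathrm P_r(2y-1)\,\vartheta^r
$$

on $[0,1]$, where the $\mathrm P_r$ are the Legendre polynomials. Hence $\ell_r$ is the mean of $\mathrm P_r(2y-1)$ under $\mathrm{Beta}(t+1,N-t+1)$. In particular, $\ell_0=1$ and $|\ell_r|\le1$.

Put $\tau=N^{-1}\sum_j|\theta_j|$. For $r\ge1$ we have $|\bar e_r|\le2^{1-r}\tau$. For $r\ge2$, the derivative $N\partial_j\bar e_r=r\,\bar e_{r-1}(\theta_{-j})$ is at most $r2^{3-r}\tau$ in absolute value. Summing over $r$ gives

$$
|\Psi-1|\le2\tau\le1,\qquad|N\partial_j\Psi-\ell_1|\le12\tau. \tag{A.6}
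$$

*Step 3: the likelihood ratio.* By Assumption 2.1(ii), $P_\sigma$ is invariant to relabelling. Under a fixed assignment, the numbers of successes among untreated and treated units are therefore sufficient for $\sigma$. Their law depends on the assignment only through $s$, and under $P_0$ they are independent and uniform.

The likelihood ratio against $P_0$, at given success counts, is thus

$$
\mathcal L_\sigma=\mathbb E_s[\Psi_0\Psi_1].
$$

The expectation is over $G$ and $\mathbf Z$. The factor $\Psi_x$ and the mean $\tau_x$ refer to the group $\{j:Z_j=x\}$, of size $n_x$. An empty group has $\Psi_x=1$ and $\tau_x=0$, and is omitted from the sums below.

For $j$ in group $x$, (A.6) gives $|n_x\partial_j(\Psi_0\Psi_1)-\ell_1|\le24(\tau_0+\tau_1)$, where $\ell_1$ is that group's coefficient. By exchangeability, Jensen's inequality and (A.4),

$$
\mathbb E_s\tau_x^2\le\mathbb E_s[\theta_1^2\mid Z_1=x]\le4\kappa^2\lambda.
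$$

The chain rule, (A.5) and the Cauchy–Schwarz inequality now give

$$
\Big|\frac{\partial\mathcal L_\sigma}{\partial\sigma_l}\Big|\le\gamma_l(s):=\sum_x\Big\{\kappa\lambda\,|b_l^{[n]}(s-x)|+96\kappa\sqrt\lambda\;\mathbb E_s[\theta_{1l}^2\mid Z_1=x]^{1/2}\Big\}.
$$

*Step 4: divergences.* By (A.4),

$$
\sum_l\gamma_l(s)^2\lesssim\kappa^2\lambda^2+\kappa^4\lambda^2\lesssim\varepsilon^2.
$$

If $s-x$ is uniform on $\{0,\dots,n-1\}$, then given $G$ and $Z_1=x$, the count $k_1$ is uniform on $\{0,\dots,d_1-1\}$. By Lemma B.3(ii) with $q=2$, the corresponding average of $\mathbb E_s[\theta_{1l}^2\mid Z_1=x]$ is at most $4\kappa^2\lambda\|b_l\|_2^2$, and $\|b_l^{[n]}\|_2\le2\|b_l\|_2$. Hence $\|\gamma_l\|_2^2\lesssim\varepsilon^2\|b_l\|_2^2$.

The derivative bound of Step 3 also applies along the segment from $0$ to $\sigma$, with $\sum_l\sigma_lb_l$ in place of $b_l$. It gives $|\mathcal L_\sigma-1|\lesssim\varepsilon\le c_0$, so $\mathcal L_\sigma\ge\frac12$ when $c_0$ is small. Bounding the Kullback–Leibler divergence by the chi-square divergence proves (ii) and (iii) with $\Gamma_l=8\gamma_l^2$. $\square$

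**Proof of Theorem 4.1.** Theorem 3.1 gives the upper bounds in (i) and (iii).

*Step 1: the upper bound in (ii).* Take $m=K_1$ and use the cells from the proof of Theorem 3.1. For a cell $I$ with left endpoint $s_0$, put

$$
\beta_I(t)=|V_m(s_0,t)|+\sum_{s:\ s,s+1\in I}|V_m(s+1,t)-V_m(s,t)|.
$$

Applying (A.2) to $V_mf$ with $\|f\|_\infty\le1$ gives $\sum_t|V_m(s+1,t)-V_m(s,t)|\le144m/a_s$. Hence $\bar\beta_I:=\sum_t\beta_I(t)\le14$.

To sample the cell, draw $S$ from $\beta_I/\bar\beta_I$, treat $S$ random units of a new cluster, and record

$$
s\mapsto\bar\beta_I\,V_m(s,S)\,\bar Y/\beta_I(S),\qquad s\in I.
$$

This function has mean $V_mU$. Its initial absolute value plus its total variation is at most 14, so it is 14 times a difference of two nondecreasing $[0,1]$-valued functions. Each of these is a conditional distribution function of an auxiliary random variable.

The empirical distribution function of $N$ independent draws has expected uniform error $\lesssim N^{-1/2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Jensen's inequality therefore shows that the average of $N$ records has maximum error $\delta_I$ on $I$ with $\mathbb E\delta_I\lesssim N^{-1/2}$.

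We now use median elimination (Even-Dar, Mannor and Mansour, 2006). Repeat cells until their number is a power of two, $2^R\le204m$. If $C<2^{R+2}$, the claim is trivial. Otherwise, in round $r=0,\dots,R$, sample each surviving cell $N_r=\lfloor C(3/2)^r2^{-R-2}\rfloor$ times. For $r<R$, keep the half with the largest estimated maxima. In round $R$, report the estimated maximizer in the last cell. This uses at most $C$ clusters.

Give each cell the value $\max_IV_mU$. If the best surviving cell $I^*$ is dropped, every retained cell $I$ has value within $\delta_{I^*}+\delta_I$ of it. Some retained cell has $\delta_I$ at most twice the average error of that round. Each round, including the last, therefore loses $\lesssim N_r^{-1/2}$ in expectation. These losses sum to $\lesssim\sqrt{m/C}$. Passing from $V_mU$ to $U$ adds at most $26\Lambda(m)$, and (2) completes the upper bound.

*Step 2: a parametric lower bound.* Let $Y_j(\mathbf z)=\frac12+z_j(X-\frac12)$, where $X$ is Bernoulli$(\frac12\pm\varepsilon)$, independent of $G$, and $\varepsilon=1/(4\sqrt C)$. The two welfare curves are $\frac12\pm\varepsilon s/n$. For either loss and any ranking, the two losses sum to at least $\varepsilon/3$. Under any design, the divergence between the two data laws is at most $4/3$. By Pinsker's inequality and Le Cam's two-point argument, all four minimax regrets are $\gtrsim C^{-1/2}$.

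*Step 3: bumps.* Let $m\ge128$ and $\Lambda(6m)>0$, so that $n>6m$. Write $s/n=\sin^2(t/2)$ with $t\in[0,\pi]$, and put

$$
F(t)=\Big\{\frac{\sin(mt)}{2m\sin(t/2)}\Big\}^2,\qquad t_l=\frac{(l-\frac12)\pi}m,\qquad b_l(s)=F(t-t_l)+F(t+t_l).
$$

The scaled Fejér kernel $F$ has degree $2m-1$ and integral $\pi/m$ over a period. The $b_l$ are therefore nonnegative polynomials in $s$ of degree below $2m$, and $\sum_{l=1}^mb_l=1$. Since $F(t)\ge4/\pi^2$ for $|t|\le\pi/(2m)$, every $s$ has an index $l$ with $b_l(s)\ge0.4$.

As a function of $s/n\in[0,1]$, $b_l$ has integral at most $\pi/(2m)$. Its total variation is at most $\int_{-\pi}^\pi|F'|\le2\pi$, by Bernstein's inequality in $L_1$. A grid average differs from the integral by at most the variation divided by $n+1$. Together with $b_1\lesssim\min\{1,(mt)^{-2}\}$, this gives

$$
\|b_l\|_1\le\pi/m<0.025,\qquad\|b_1\|_2^2\lesssim m^{-2}+n^{-1}. \tag{A.7}
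$$

Apply Lemma 4.1 to these polynomials. Let $Q_\sigma$ be the law of the data and the seed under $P_\sigma$. If $\sigma$ and $\sigma'$ differ only in coordinate $l$, the chain rule gives

$$
\mathrm{KL}(Q_\sigma,Q_{\sigma'})\le\mathbb E_{Q_\sigma}\sum_{i=1}^C\Gamma_l(S_i). \tag{A.8}
$$

*Step 4: ranking.* Draw $\sigma$ uniformly from $\{-1,1\}^m$. Let $T_l$ be the total variation distance between the data laws given $\sigma_l=1$ and given $\sigma_l=-1$. Convexity, Pinsker's inequality, (A.8) and Lemma 4.1(iii) give $\sum_lT_l^2\lesssim C\varepsilon^2$.

Let $\Delta_{st}=U(s)-U(t)$. Let $\delta_{st}=1$ if the rule ranks $s$ above $t$, and $-1$ otherwise. Then $L_{\rm rank}$ is at least the average of $\frac12(|\Delta_{st}|-\delta_{st}\Delta_{st})$ over all $(n+1)^2$ ordered pairs. We have

$$
\mathbb E|\Delta_{st}|\ge\varepsilon\max_l|b_l(s)-b_l(t)|,\qquad
\mathbb E\,\delta_{st}\Delta_{st}\le\varepsilon\sum_l\{b_l(s)+b_l(t)\}T_l.
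$$

By Step 3, the first bound averages to at least $0.375\varepsilon$. The second averages to at most $(2\pi\varepsilon/m)\sum_lT_l\lesssim\varepsilon^2\sqrt{C/m}$. The Bayes risk is thus at least $\varepsilon/10$ whenever $\varepsilon\le c\psi_1(m)$, for a small universal $c$.

*Step 5: the best saturation.* Let $\mathcal I=\{l:\max_sb_l(s)\ge0.4\}$. Since $\sum_{l\in\mathcal I}b_l\ge0.4$ everywhere on the grid, (A.7) gives $|\mathcal I|\ge m/8\ge16$. Let $Q_l$ correspond to the $l$-th unit vector $\sigma$, and $Q_0$ to $\sigma=0$. The average regret over $l\in\mathcal I$ is at least $\varepsilon(0.4-\bar p)$, where

$$
\bar p=|\mathcal I|^{-1}\sum_{l\in\mathcal I}\mathbb E_{Q_l}b_l(\hat s).
$$

For a sequential design, (A.8) gives $\sum_l\mathrm{KL}(Q_0,Q_l)\lesssim C\varepsilon^2$. Since $\sum_lb_l=1$, Pinsker's inequality gives $\bar p\le1/16+O(\varepsilon\sqrt{C/m})$. This is at most $0.3$ if $\varepsilon\le c\psi_1(m)$.

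For a one-wave design, the law of the $S_i$ does not depend on $l$, so also $\sum_l\mathrm{KL}(Q_l,Q_0)\lesssim C\varepsilon^2$. Now $\bar p$ is the success probability of the test that guesses $l$ with probability $b_l(\hat s)$. Fano's inequality gives

$$
\bar p\le\frac{\log2+O(C\varepsilon^2/m)}{\log|\mathcal I|},
$$

which is at most $0.3$ if $\varepsilon\le c\psi_\infty(m)$.

*Step 6: choice of $m$.* With the appropriate $q$, each minimax regret is $\gtrsim\min\{\psi_q(m),\Lambda(6m)\}$. Steps 4 and 5 show this for $m\ge128$, and Step 2 shows it for smaller $m$. If $K_q\le6$, Step 2 and (2) finish the proof. Otherwise take $m=\lfloor(K_q-1)/6\rfloor\ge K_q/12$. Then $\Lambda(6m)>\psi_q(6m)$, so the minimum is $\psi_q(m)\gtrsim\psi_q(K_q)\gtrsim\rho_q$. $\square$

**Proof of Proposition 4.1.** Step 2 above covers $m<128$, and there is nothing to prove if $\Lambda(6m)=0$. Otherwise take $\sigma=(\pm1,0,\dots,0)$ in Step 3. For any $\hat s$, the two losses sum to $\varepsilon(\max b_1-\min b_1)\ge0.375\varepsilon$. By balance, (A.7), (A.8) and $m^2\le n$, the divergence is at most $C\|\Gamma_1\|_1\lesssim C\varepsilon^2/m^2$. Apply Le Cam's argument with $\varepsilon$ a small multiple of $\min\{m/\sqrt C,\Lambda(6m)\}$. $\square$

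**Proof of Proposition 4.2.** Let $h_d(k\mid s)$ be the hypergeometric probability that $k$ of $d$ given units are treated at count $s$. Let $k_{ij}$ be the number treated in the neighbourhood of unit $j$ in cluster $i$, including $j$. Rank by

$$
\check U(s)=\frac1{Cn}\sum_{i,j}\frac{h_{d_{ij}}(k_{ij}\mid s)}{\omega_{d_{ij}}(k_{ij})}\,Y_{ij}.
$$

The beta representation of the design shows that, given the type, $k_{ij}$ has law $\omega_{d_{ij}}$. Given this count, the treated subset of the neighbourhood is uniform under both the design and the policy. Thus $\check U(s)$ is unbiased. By Jensen's inequality within clusters, its variance is at most $C^{-1}\mathbb E\sum_kh_D(k\mid s)^2/\omega_D(k)$.

Fix $d$ and put $x=s/n$. The hypergeometric law has variance $v=dx(1-x)(n-d)/(n-1)$, and it is the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Its characteristic function is therefore at most $e^{-2v\sin^2(t/2)}$ in modulus. Fourier inversion gives $\max_kh_d(k\mid s)\lesssim(1+v)^{-1/2}$. By (A.1) and concavity,

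$$
\sum_k\frac{h_d(k\mid s)^2}{\omega_d(k)}\lesssim\Big\{\frac{d+1+d^2x(1-x)}{1+v}\Big\}^{1/2}\lesssim\sqrt{\frac{nd}{n-d+1}}\le d.
$$

For the middle step, the ratio in braces is at most $\max\{d+1,\ d(n-1)/(n-d)\}$ if $d<n$, and at most $3n^2$ if $d=n$. Now use (1). The lower bound is Step 2 of the proof of Theorem 4.1, in which the network carries no information. $\square$

**Proof of Corollary 5.1.** (i) The case $D=n$ is immediate. For $D=d<n$, the inequality $\Lambda(m)\le\psi_1(m)$ holds exactly when $m\ge d$ or $xe^{2x^2}\ge C/\sqrt b$, where $x=m/\sqrt b$. The root of $xe^{2x^2}=y$ is of order $\min\{y,\sqrt{\log(e+y)}\}$.

(ii) Put $k=C^{1/(4\alpha+1)}$. The lower tail bound implies $n>k^2$. For $m\le k$,

$$
e^{-1}\,\mathbb P(D>m^2)\le\Lambda(m)\le e\,\mathbb Ee^{-m^2/D}=e\int_0^\infty e^{-y}\,\mathbb P(D>m^2/y)\,dy.
$$

Hence $\Lambda(m)$ is of order $m^{-2\alpha}$ in this range. By monotonicity, $\rho_1$ is attained in order at $m=\lfloor k\rfloor$, and $\rho_\infty$ at $m=\lfloor\{C/\log(eC)\}^{1/(4\alpha+1)}\rfloor$. Theorem 4.1 gives the first two rows.

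The third row follows from Theorem 4.1, Proposition 3.1, and Proposition 4.1 with $m=\lfloor C^{1/(4\alpha+2)}/6\rfloor$. If this $m$ is zero, $C$ is bounded and the lower bound $C^{-1/2}$ suffices. The last row follows from Proposition 4.2, since $\mathbb ED$ is bounded when $\alpha>1$. $\square$

## B Polynomials on the saturation grid

A polynomial that is bounded on the grid can be very large between grid points, so inequalities for an interval do not suffice. We instead view functions on the grid as diagonal matrices and use rotations. The link between Gram polynomials and $SU(2)$ is classical (Koornwinder, 1981), as is the analogy between matrices and functions on a sphere (Madore, 1992).

Fix $r\ge1$ and identify $(\mathbb C^2)^{\otimes r}$ with the functions on $\{0,1\}^r$. Let $v_s$ be the indicator of the vectors with $s$ ones, scaled to unit Euclidean length. Let $\Pi$ be the orthogonal projection onto the symmetric subspace, which is spanned by $v_0,\dots,v_r$.

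For a unit vector $u\in\mathbb R^3$, let $J_u$ be the sum over the $r$ tensor factors of

$$
\frac12\begin{pmatrix}u_3&u_1-iu_2\\u_1+iu_2&-u_3\end{pmatrix}.
$$

These operators commute with $\Pi$. For the coordinate axes,

$$
J_3v_s=(r/2-s)v_s,\qquad(J_1+iJ_2)v_{s+1}=a_sv_s,\qquad a_s=\sqrt{(s+1)(r-s)}.
$$

The group $SU(2)$ acts on operators on the symmetric subspace through conjugation by $g^{\otimes r}$. We use the Clebsch–Gordan theorem (Hall, 2015) in the following form.

- These operators split into irreducible subspaces $\mathcal M_0,\dots,\mathcal M_r$, orthogonal for the trace inner product, with the identity in $\mathcal M_0$ and $J_u\in\mathcal M_1$.
- On $\mathcal M_j$, the map $B\mapsto[J_u,B]$ has the simple eigenvalues $-j,\dots,j$.
- A product of $k$ elements of $\mathcal M_1$ lies in $\mathcal M_{\le k}=\bigoplus_{j\le k}\mathcal M_j$.

An operator is diagonal in the basis $(v_s)$ exactly when it commutes with $J_3$. Each $\mathcal M_j$ therefore contains exactly one line of diagonal operators. Since $J_3^k\in\mathcal M_{\le k}$, counting dimensions shows that $\operatorname{diag}(p)\in\mathcal M_{\le k}$ exactly when $p$ is a polynomial of degree at most $k$. By orthogonality, the diagonal line of $\mathcal M_j$ is spanned by the $j$-th Gram polynomial.

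Define

$$
\nabla p(s)=a_s\{p(s+1)-p(s)\},\qquad \mathcal D_rp(s)=a_s\nabla p(s)-a_{s-1}\nabla p(s-1),
$$

noting that $a_{-1}=a_r=0$.

**Lemma B.1.** *Let $p$ be a polynomial of degree at most $M$ on $\{0,\dots,r\}$, with $M\ge1$, and let $q\in\{1,2,\infty\}$. Then:*

*(i) $\|\nabla p\|_q\le2M\|p\|_q$.*

*(ii) $\|\mathcal D_rp\|_q\le2M^2\|p\|_q$.*

*(iii) $|p(t)|\sqrt{(t+1)(r-t+1)}\le8M\sum_s|p(s)|$ for every $t$.*

*Proof.* For $B\in\mathcal M_{\le M}$, the function $t\mapsto e^{itJ_u}Be^{-itJ_u}$ is a trigonometric polynomial of degree at most $M$ with constant Schatten $q$-norm. Apply Bernstein's inequality $\sup|T'|\le M\sup|T|$ to its linear functionals. This gives $\|[J_u,B]\|\le M\|B\|$ in that norm.

Take $B=\operatorname{diag}(p)$. The commutator $[J_1+iJ_2,B]$ is a weighted shift with singular values $|\nabla p(s)|$, which proves (i). The diagonal of $[J_1,[J_1,B]]$ is $-\frac12\mathcal D_rp$. Taking the diagonal does not increase Schatten norms, which proves (ii).

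For (iii), assume by reflection that $t\le r/2$. Put $w=\sqrt{(t+1)(r-t+1)}$ and $\Sigma=\sum_s|p(s)|$. The range $t,\dots,\lfloor3r/4\rfloor+1$ has at least $r/4+1\ge w/2$ points, so some $t'$ in it has $|p(t')|\le2\Sigma/w$. For $t\le s<t'$ we have $a_s\ge w/\sqrt8$. Part (i) with $q=1$ then gives $|p(t)-p(t')|\le2\sqrt8M\Sigma/w$. Adding the two bounds proves (iii). $\square$

**Lemma B.2.** *Let $r=n$ and $1\le d<n$. Let $y:\{0,1\}^n\to[-\frac12,\frac12]$ depend on $d$ coordinates, and put $f(s)=\mathbb E_sy(\mathbf Z)$. For every $u$ and real $x$,*

$$
\|e^{xJ_u}\operatorname{diag}(f)e^{-xJ_u}\|_{\rm op}\le\tfrac12\exp\{x^2nd/(n-d)\}.
$$

*Proof.* We have $\operatorname{diag}(f)=\Pi Q\Pi$, where $Q$ is multiplication by $y$. The operator $Q$ has norm at most $\frac12$ and acts on only $d$ tensor factors. Conjugation by $g^{\otimes n}$ preserves these two properties, fixes $\Pi$, and can carry $J_u$ to $-J_3$. It therefore suffices to bound $\Pi e^{xN}Qe^{-xN}\Pi$ for any $Q$ with these properties, where $N=n/2-J_3$ counts the ones.

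Let $N'$ count the ones in the other $n-d$ coordinates. It commutes with $Q$ and $N$, so we may replace $N$ by $X=N-\frac n{n-d}N'$. The vectors $e^{\pm xX}v_s$, $0\le s\le n$, have disjoint supports. Hence

$$
\|e^{\pm xX}\Pi\|_{\rm op}^2=\max_s\mathbb E_se^{\pm2xX}.
$$

Under $\mathbb E_s$, $X=-\frac n{n-d}(N'-\mathbb E_sN')$. Hoeffding's (1963) bound for sampling without replacement, applied to $N'$ or to $s-N'$, gives

$$
\mathbb E_se^{t(N'-\mathbb E_sN')}\le e^{t^2\min(d,n-d)/8}.
$$

Since $\min(d,n-d)\le2d(n-d)/n$, each squared norm is at most $\exp\{x^2nd/(n-d)\}$. Multiplying the norms of $\Pi e^{xX}$, $Q$ and $e^{-xX}\Pi$ gives the claim. $\square$

For $r\ge2$ and a function $p$ on $\{0,\dots,r-1\}$, let

$$
H_rp(s)=\frac sr\,p(s-1)+\frac{r-s}r\,p(s),\qquad0\le s\le r.
$$

This is the expected value of $p$ at the treated count after one of $r$ units, $s$ of them treated, is removed at random. Products of these operators describe random subsampling. Part (i) of the next lemma is a standard type of polynomial diagonalization (see Diaconis, Khare and Saloff-Coste, 2008).

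**Lemma B.3.** *(i) $H_r$ maps the $j$-th Gram polynomial on $\{0,\dots,r-1\}$ to $\pm\{1-\frac{j(j+1)}{r(r+1)}\}^{1/2}$ times the $j$-th Gram polynomial on $\{0,\dots,r\}$.*

*(ii) Let $M\ge1$ and $2M<d\le n$. For each polynomial $p$ of degree at most $M$ on $\{0,\dots,n\}$, there is a unique polynomial $p^{[d]}$ of degree at most $M$ on $\{0,\dots,d-1\}$ with $H_n\cdots H_dp^{[d]}=p$. It is linear in $p$, and for $q\in\{2,\infty\}$,*

$$
\|p^{[d]}\|_q\le2e^{4M^2(1/d-1/n)}\|p\|_q.
$$

*Proof.* The adjoint of $H_r$ under the uniform distributions is

$$
H_r^*f(k)=\frac{k+1}{r+1}f(k+1)+\frac{r-k}{r+1}f(k).
$$

Both operators are averages that preserve uniform means, so they are contractions in every $L_q$. Neither raises the degree of a polynomial. Direct multiplication gives

$$
H_r^*H_r=I+\frac{\mathcal D_{r-1}}{r(r+1)}. \tag{B.1}
$$

(i) The image of the $j$-th Gram polynomial has degree at most $j$ and is orthogonal to all lower degrees. It is therefore a multiple of the $j$-th Gram polynomial. The leading term of $\mathcal D_{r-1}s^j$ is $-j(j+1)s^j$, so (B.1) gives the square of the multiple.

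(ii) For $r>2M$, put $x_r=2M^2/\{r(r+1)\}\le\frac12$. By (B.1) and Lemma B.1(ii), every polynomial $f$ of degree at most $M$ satisfies

$$
\|H_rf\|_q\ge\|H_r^*H_rf\|_q\ge(1-x_r)\|f\|_q.
$$

Thus $H_r$ is a bijection between the $(M+1)$-dimensional spaces of such polynomials on the two grids. Use $1-x_n\ge\frac12$ at the last step. For $d\le r<n$, use $1-x_r\ge e^{-2x_r}$ and $\sum_{r=d}^{n-1}2x_r=4M^2(1/d-1/n)$. $\square$
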